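# The Lift in Compressed SGD Is a Gaussian Denoiser, with Applications to Sparse Recovery and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study CompSGD, an algorithm for minimizing a function over a convex set $\mathcal C$. It takes each gradient step in an $m$-dimensional Gaussian sketch of $\mathcal C$, and then lifts the result to any point of $\mathcal C$ with the same sketch. We ask whether the choice of this point matters, and find that it changes the required dimension quadratically. To match $T$ steps of SGD, the originally recommended lift can need $m=\Omega(T^2)$. Maximizing a random linear function over the admissible points needs only $m=\tilde O(T)$, with an extra factor given by the squared ratio of Gaussian width to diameter. On the $\ell_1$-ball this is optimal among lifts that see only the current sketch. Our main tool is a version of Gordon's min-max theorem for arbitrary events. Under any strongly convex penalty, the law of a Gaussian least-squares solution is at most $4\sqrt m$ times the law of the solution of Gordon's auxiliary problem, and a corresponding bound holds for every convex penalty. As applications, we show that basis pursuit has the $\ell_\infty/\ell_2$ guarantee of Count-Sketch, and we bound debiased regression estimates in every norm.

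## 1 INTRODUCTION

We study the problem

$$\min_{w\in\mathcal C}F(w), \tag{1}$$

for a convex function $F$ and a compact convex set $\mathcal C\subset\mathbb R^d$ of diameter $D$ and Gaussian width $\omega$.

Kasiviswanathan [2021] proposed solving (1) from compressed stochastic gradients $\Phi_t\hat g_t$, where $\Phi_t$ is a fresh random matrix with $m_t$ rows. His algorithm, CompSGD, performs a projected step inside $\Phi_t\mathcal C$. It then *lifts* the result to a preimage in $\mathcal C$. That paper allows any preimage and suggests the one of least Minkowski gauge. It takes $m_t$ proportional to $\omega^2t^2$, and conjectures that this dependence on $t$ cannot be avoided. We ask:

> *What does lifting do to the iterate, and does it matter which preimage is chosen?*

The size of the lifting error does not settle this. For a set of unit diameter, the error has length up to about $\omega/\sqrt m$. If $T$ such errors line up, we need $m\approx\omega^2T^2$. If they behave like noise, $m\approx\omega^2T$ should do. To tell these cases apart, we need the distribution of the solution of a random convex program, at a resolution much finer than its error.

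### 1.1 OUR RESULTS

Our main theorem describes this distribution. Let $\Phi\in\mathbb R^{m\times d}$ and $g\in\mathbb R^d$ have independent standard normal entries, and let $R$ be convex. Gordon's method compares the problems

$$\min_u\ R(u)+\tfrac12\|\Phi u\|^2\qquad\text{and}\qquad \min_u\ R(u)+\tfrac12\big(\sqrt{m-1}\,\|u\|-\langle g,u\rangle\big)_+^2 \tag{2}$$

through their optimal values. We compare their minimizers directly. For strongly convex $R$, *every* event is at most $4\sqrt m$ times as likely for the first minimizer as for the second. The factor does not depend on $R$ or $d$, and the underlying inequality holds for all convex $R$ (Theorem 2.1). For CompSGD we obtain the following.

**(a) Lifting is denoising.** Call the preimage that maximizes a Gaussian linear function the *random lift*. With this lift, a step of CompSGD is exactly $w_{t+1}=\Pi_{\mathcal C}(w_t-\eta_t\hat g_t+\sigma Z)$. Here $\sigma$ is small, and the density of $Z$ is at most $4\sqrt{m_t+1}$ times the standard Gaussian density (Theorem 2.2).

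**(b) Nearly linear growth suffices.** With the random lift, CompSGD attains the SGD rate on every convex set with $m_t=O(t(\omega^2/D^2+\log 2t))$. On the $\ell_1$-ball, the gauge lift does equally well (Theorem 2.4).

**(c) Matching lower bounds.** On a cylinder of constant width and diameter, the gauge lift needs $\Omega(T^2)$ rows. On the $\ell_1$-ball, every memoryless lift needs $\Omega(T\log(d/T))$ rows (Theorem 2.5).

So for general convex objectives, quadratic growth is necessary for the suggested lift but not for the algorithm.

| Lift | Rows sufficient for $T$ steps | Rows necessary |
|---|---|---|
| Arbitrary, any $\mathcal C$ | $T^2\omega^2/D^2$ | $T^2$ (gauge lift on a cylinder) |
| Random, any $\mathcal C$ | $T(\omega^2/D^2+\log T)$ | $T\log(d/T)$ (on the $\ell_1$-ball) |
| Gauge, $\ell_1$-ball | $T\log(dT)$ | $T\log(d/T)$ |

*Table 1: Sketch sizes, up to constants, for average error $O(1/\sqrt T)$ with the usual SGD learning rates. The $\ell_1$-ball has $\omega^2\asymp\log d$.*

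**Applications.** The comparison theorem is also useful outside optimization.

(i) *Sparse recovery.* With $O(k\log d)$ Gaussian measurements, basis pursuit recovers every coordinate of a fixed vector $x$ to within $O(\mathrm{tail}_k(x)/\sqrt k)$. Here $\mathrm{tail}_k(x)$ is the Euclidean distance from $x$ to the $k$-sparse vectors (Theorem 3.1).

(ii) *Penalized regression.* For every convex penalty, the rescaled error of a debiased least-squares estimate has Gaussian tails in every norm. No sparsity or relation between $m$ and $d$ is assumed (Corollary 3.2).

### 1.2 RELATED WORK

**Gaussian comparison.** The min-max theorem of Gordon [1988] was developed for convex programs by Stojnic [2013] and Thrampoulidis et al. [2015]. The picture of the Lasso as a Gaussian denoiser was proved asymptotically by Bayati and Montanari [2012]. Miolane and Montanari [2021] and Celentano et al. [2023] give finite-sample versions for Lipschitz statistics. The min-max method excludes an event by showing that it raises the optimal value by more than that value's fluctuations. It therefore has limited resolution in any one direction.

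Single directions have been treated by leave-one-out arguments [Javanmard and Montanari, 2018] and by Stein's formula [Bellec and Zhang, 2023]. These works use sparsity, curvature or sample-size conditions that keep the estimator away from interpolation. Lifts interpolate whenever they can. To our knowledge, no comparison valid for all events and all convex penalties was known.

Our proof uses the Kac–Rice method [Azaïs and Wschebor, 2009], which Asgari et al. [2025] applied to empirical risk minimizers at exponential scale. We also use an expected-determinant identity from Marcus et al. [2015]. The new observation is that the Kac–Rice determinant is bounded by the Jacobian of the change of variables that solves Gordon's auxiliary problem.

**Compressed optimization.** Acharya et al. [2019] compress iterates by random sparsification. For Euclidean gradients, their sparsity level is also quadratic in the number of compressions. Flynn et al. [2024] give problem-dependent rates for linearly compressed gradients. Methods that carry a full $d$-dimensional state between rounds can use far fewer gradient measurements [Duchi et al., 2015, Shamir, 2017]. Our lower bounds concern lifts that rebuild the iterate from its sketch alone, and are not oracle lower bounds.

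**Coordinatewise recovery.** The $\ell_\infty/\ell_2$ guarantee originates with Count-Sketch [Charikar et al., 2002]. Sup-norm bounds for the Lasso are known for sparse signals and a sufficiently large penalty [Wainwright, 2009]. For basis pursuit, Wojtaszczyk [2010] proved the $\ell_2/\ell_2$ guarantee, which we strengthen to $\ell_\infty/\ell_2$.

### 1.3 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal C}$ for Euclidean projection, and $\gamma_d$ for the standard Gaussian measure, with density $\varphi$. The Gaussian width is $\omega=\mathbb E\sup_{w\in\mathcal C}\langle g,w\rangle$, and it satisfies $D\le\sqrt{2\pi}\,\omega$. The letter $c$ denotes positive absolute constants.

Matrices $\Phi$ have independent $\mathcal N(0,1)$ entries; rescaling $\Phi$ does not change CompSGD. The $m$th largest absolute coordinate of $x$ is $|x|_{(m)}$, taken to be $0$ if $m>d$. Soft thresholding is $\mathrm{soft}(y,\tau)_i=\mathrm{sign}(y_i)(|y_i|-\tau)_+$. The function $\iota_S$ is $0$ on $S$ and $+\infty$ elsewhere.

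**Domination.** A random vector $Z\in\mathbb R^d$ is *$\Lambda$-dominated* if $\Pr[Z\in A]\le\Lambda\gamma_d(A)$ for every Borel set $A$. Gaussian tail bounds then hold for $Z$, with $\log(1/\delta)$ replaced by $\log(\Lambda/\delta)$.

## 2 LIFTING LOW-DIM. ITERATES

We recall the algorithm. Given the past, $\hat g_t$ is independent of $\Phi_t$, its mean is a subgradient of $F$ at $w_t$, and $\mathbb E\|\hat g_t\|^2\le G^2$.

> **Algorithm CompSGD** [Kasiviswanathan, 2021]
>
> Start from $w_1\in\mathcal C$. For $t=1,2,\dots$:
>
> a. Draw $\Phi_t\in\mathbb R^{m_t\times d}$ and obtain $\Phi_t\hat g_t$ from the oracle.
>
> b. Set $\theta_t=\Pi_{\Phi_t\mathcal C}(\Phi_tw_t-\eta_t\Phi_t\hat g_t)$.
>
> c. Choose $w_{t+1}$ in the fiber $\mathcal S_t=\{w\in\mathcal C:\Phi_tw=\theta_t\}$.

With $x=w_t-\eta_t\hat g_t$, the fiber is $\mathcal S=\operatorname{argmin}_{w\in\mathcal C}\|\Phi(w-x)\|$. We write $x^+$ for the chosen point.

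**Definition 1 (Lifts).** The *gauge lift* minimizes the Minkowski gauge of $\mathcal C$ over $\mathcal S$. The *random lift* maximizes $\langle r,\cdot\rangle$ over $\mathcal S$, for an independent $r\sim\gamma_d$. A lift is *memoryless* if it depends only on $t$, $\Phi_t$, $\Phi_tx$ and fresh randomness.

Both named lifts are memoryless, and for a polytope each is one linear program. We analyze them through the following theorem.

**Theorem 2.1 (Comparison in law).** *Let $m\ge2$, and let $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex. Let $u$ be the least-norm minimizer of $R(u)+\frac12\|\Phi u\|^2$. Let $\mathcal E$ be the event that a minimizer exists and $\Phi u\ne0$. On $\mathcal E$ define*

$$Z=\sqrt{m-1}\,\frac{u}{\|u\|}-\frac{\Phi^\top\Phi u}{\|\Phi u\|}.$$

*Then for every Borel set $A\subset\mathbb R^d$,*

$$\Pr[\mathcal E,\ Z\in A]\le4\sqrt m\,\gamma_d(A). \tag{3}$$

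*On $\mathcal E$, the vector $u$ also solves the second problem in (2) with $g=Z$. If $R$ is strongly convex and $u_g$ solves that problem for $g\sim\gamma_d$, then $\Pr[u\in A]\le4\sqrt m\,\Pr[u_g\in A]$.*

The order $\sqrt m$ in (3) cannot be improved (Remark B.2).

To treat the random lift, we add one row and one artificial coordinate to the least-squares problem, and give that coordinate an infinitesimal reward. Eliminating the coordinate produces the random linear objective. The penalty on the original coordinates remains just the constraint, so the resulting denoiser is a plain projection.

**Theorem 2.2 (Lifts are denoisers).** *Fix $x\in\mathbb R^d$ and $m\ge2$, and put $\rho=\mathrm{dist}(x,\mathcal C)$. On an extension of the probability space, the following hold almost surely.*

1. *[Random lift] $x^+=\Pi_{\mathcal C}(x+\sigma Z)$, where $Z$ is $4\sqrt{m+1}$-dominated, $\sigma\ge0$, and $\mathbb E\sigma^2\le c(\rho^2+\omega^2/m)/m$.*
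2. *[Least $\ell_1$-norm] Let $\mathcal C$ be the unit $\ell_1$-ball or $\mathbb R^d$, and let $x^+$ minimize $\|\cdot\|_1$ over $\mathcal S$. Then $x^+=\mathrm{soft}(x+\sigma Z,\tau)$ for some $\tau\ge0$, where $Z$ is $4\sqrt m$-dominated and $\sigma=\|x^+-x\|/\sqrt{m-1}$. Whenever $\Phi x^+=\Phi x$,*

$$\|x^+-x\|_\infty\le|x|_{(m)}+2\sigma\|Z\|_\infty. \tag{4}$$

The scalars $\sigma$ and $\tau$ may depend on $Z$.

### 2.1 CONVERGENCE ANALYSIS

The next lemma bounds the progress lost in one lift.

**Lemma 2.3.** *Fix $x\in\mathbb R^d$, $v\in\mathcal C$ and $m\ge2$. Then*

$$\mathbb E\|x^+-v\|^2\le\|x-v\|^2+\mathrm{dist}(x,\mathcal C)^2+\varepsilon_m,$$

*where:*

1. *$\varepsilon_m=cD\omega/\sqrt m$ for an arbitrary lift;*
2. *$\varepsilon_m=c(\omega^2+D^2\log m)/m$ for the random lift;*
3. *$\varepsilon_m=c\log(dm)/m$ for the gauge lift on the unit $\ell_1$-ball.*

An additive term is necessary. Lemma 2.2 of Kasiviswanathan [2021] states a purely multiplicative bound, which for $x=v$ would force $x^+=x$. This fails for a fully supported point of the $\ell_1$-ball when $m<d$, because its gauge lift has at most $m$ nonzero coordinates. We do not use that lemma. Part 1 above recovers the quadratic sketch size by a different argument.

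**Theorem 2.4.** *Run CompSGD with $\eta_t=D/(G\sqrt t)$ in one of the following settings, with $c$ sufficiently large.*

1. *[Arbitrary lift] $m_t\ge c\,t^2\omega^2/D^2$.*
2. *[Random lift] $m_t\ge c\,t(\omega^2/D^2+\log 2t)$.*
3. *[Gauge lift, unit $\ell_1$-ball] $m_t\ge c\,t\log(2dt)$.*

*Then, with $F^\star=\min_{\mathcal C}F$, for every $T$,*

$$\frac1T\sum_{t=1}^T\mathbb E[F(w_t)-F^\star]\le\frac{3.5\,DG}{\sqrt T},\qquad \mathbb E[F(w_T)-F^\star]\le\frac{3.5\,DG(2+\log T)}{\sqrt T}.$$

### 2.2 LOWER BOUNDS

**Theorem 2.5.** *Let $G=1$, $K\ge1$, and $m_t\le m$ for all $t\le T$.*

1. *[Gauge lift] Let $\mathcal C=[-1,1]\times\{z\in\mathbb R^n:\|z\|\le n^{-1/2}\}$, so that $\omega\le2$ and $2\le D\le3$. Suppose $\eta_t\le K/\sqrt t$ and $m\le T^2/10^4$, and let $n$ be sufficiently large. There is a linear $F$ for which, even with exact gradients, the gauge lift gives*
$$\mathbb E[F(w_t)-F^\star]\ge\frac12\min\Big\{1,\frac{\sqrt{T/m}}{40K}\Big\}\qquad\text{for all }t\in[3T/4,T].$$
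2. *[Memoryless lifts] Let $\mathcal C$ be the unit $\ell_1$-ball, $d\ge T\ge(64K)^2$, and $\eta_t\ge1/(K\sqrt T)$. Suppose a memoryless lift guarantees $\frac1T\sum_{t\le T}\mathbb E[F(w_t)-F^\star]\le K/\sqrt T$ on all instances. Then*
$$m\ge \frac{c\,T\log(d/T)}{K^2\log 2K}.$$

On the cylinder, $O(T\log T)$ rows give the random lift average error $O(1/\sqrt T)$. With the same number of rows, the gauge lift has error $\Omega(1/\sqrt{\log T})$. The reason is that the gauge lift uses the slack in the fiber to shrink the iterate at every step.

## 3 APPLICATIONS

### 3.1 COORDINATEWISE ERROR OF BASIS PURSUIT

Basis pursuit returns $\hat x=\operatorname{argmin}\{\|w\|_1:\Phi w=\Phi x\}$. We show that its error is spread across the coordinates.

**Theorem 3.1.** *Fix $x\in\mathbb R^d$, $m\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\|\hat x-x\|_\infty\le|x|_{(m)}+\sqrt{\frac{8\log(8d\sqrt m/\delta)}{m-1}}\ \|\hat x-x\|.$$

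*Consequently, there are constants $c_1,c_2$ such that if $c_1k\log d\le m\le d/c_1$, then with probability at least $1-1/d-5e^{-m/c_1}$,*

$$\|\hat x-x\|_\infty\le c_2\sqrt{\frac{\log d}{m}}\ \mathrm{tail}_k(x).$$

### 3.2 DEBIASING PENALIZED REGRESSION

Let $y=\Phi x+s\xi$, where $s>0$ and $\xi\sim\gamma_m$ is independent of $\Phi$. Let $p$ be a proper closed convex penalty. Suppose that $\frac12\|y-\Phi w\|^2+p(w)$ almost surely has a unique minimizer $\hat x$, with $y\ne\Phi\hat x$.

**Corollary 3.2.** *For $m\ge2$, put $\sigma^2=(\|\hat x-x\|^2+s^2)/(m-1)$. Then*

$$\hat x+\sigma\,\frac{\Phi^\top(y-\Phi\hat x)}{\|y-\Phi\hat x\|}=x+\sigma Z$$

*for a $4\sqrt m$-dominated $Z$. In particular, for any norm $f\le L\|\cdot\|$, we have $f(Z)\le\mathbb Ef(g)+L\sqrt{2\log(4\sqrt m/\delta)}$ with probability at least $1-\delta$.*

The scale $\sigma$ involves the true error, so it must be estimated before this can be used for inference.

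## 4 EXTENSIONS AND CONCLUSIONS

**A deterministic lift.** The mean of the random lift over $r$ is the Steiner point of the fiber. By Jensen's inequality, that point also satisfies part 2 of Lemma 2.3, and hence of Theorem 2.4.

**Concluding remarks.** The choice of preimage decides whether the sketch in CompSGD must grow quadratically or nearly linearly in time. We do not know whether the additive $\log t$ in Theorem 2.4 is needed for the random lift. Our proof of (3) uses rotation invariance, so sparse sketches would require another argument. We have not treated nonconvex objectives.

# Appendix

## A MISSING DETAILS FROM SECTION 1

We use two published estimates and two elementary facts.

**Theorem A.1 [Liaw et al., 2017].** *Let $S\subset\mathbb R^d$ contain $0$ and lie in the centered ball of radius $D$. For $s\ge0$, with probability at least $1-2e^{-s^2}$,*

$$\sup_{u\in S}\big|\|\Phi u\|-\sqrt m\|u\|\big|\le c(\omega(S)+sD).$$

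For $S=\mathcal C-v$ with $v\in\mathcal C$, this supremum therefore has $L^2$ norm at most $c\omega$.

**Theorem A.2 [Wojtaszczyk, 2010; Foucart and Rauhut, 2013, Section 11.4].** *There are constants $c_1,c_2$ with the following property. If $d\ge c_1m$ and $m\ge c_1k\log(ed/m)$, then for each fixed $x$, basis pursuit satisfies $\|\hat x-x\|\le c_2\,\mathrm{tail}_k(x)$ with probability at least $1-5e^{-m/c_1}$.*

**Fact A.3.** *If $Z$ is $\Lambda$-dominated and $f\ge0$ is $L$-Lipschitz, then $\Pr[f(Z)>\mathbb Ef(g)+Ls]\le\Lambda e^{-s^2/2}$ for $s\ge 0$, and*

$$(\mathbb Ef(Z)^2)^{1/2}\le\mathbb Ef(g)+L\sqrt{2\log\Lambda+2}.$$

*Proof.* The first claim is Gaussian concentration. The second follows from $\int_0^\infty\min\{1,\Lambda e^{-s/2}\}\,ds=2\log\Lambda+2$. ∎

**Fact A.4.** *Suppose that $Y_j\to Y$ almost surely, each $Z_j$ is $\Lambda$-dominated, and $(Y_j,Z_j)$ almost surely lies in a fixed closed set $\Gamma$. Then, on an extension of the probability space, there is a $\Lambda$-dominated $Z$ with $(Y,Z)\in\Gamma$ almost surely.*

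*Proof.* The pairs are tight, so a subsequence converges in law. By the portmanteau theorem, the limit is supported on $\Gamma$, and its second marginal is at most $\Lambda\gamma_d$ on open sets. Outer regularity extends this to Borel sets. The first marginal is the law of $Y$, so we may sample $Z$ from the conditional law given $Y$. ∎

## B MISSING DETAILS FROM SECTION 2

### B.1 THE COMPARISON THEOREM

In this subsection, $k=m-1$ and $\kappa=\sqrt k$.

**Lemma B.1.** *Let $B\succ0$ and $P\succeq0$, and let $g_1,\dots,g_k$ be independent $\mathcal N(0,P)$ vectors. For every $s>0$,*

$$\mathbb E\det\Big(B+\sum_{i=1}^kg_ig_i^\top\Big)\le k!\,e^ss^{-k}\det(B+sP).$$

*Proof.* Write $\det(B+zP)=\sum_ja_jz^j$, and note that all $a_j\ge0$. For any matrix $M$,

$$\mathbb E\det(M+g_1g_1^\top)=\det M+\mathrm{tr}(\mathrm{adj}(M)P)=(1+\partial_z)\det(M+zP)\big|_{z=0}.$$

Iterating, as in Marcus et al. [2015], the expectation in the lemma equals

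$$(1+\partial_z)^k\det(B+zP)\big|_{z=0}=\sum_{j\le k}\frac{k!}{(k-j)!}\,a_j.$$

Now use $s^{k-j}/(k-j)!\le e^s$. ∎

**Proof of Theorem 2.1.** Put $Q_z(u)=R(u)+\frac12(\kappa\|u\|-\langle z,u\rangle)_+^2$, which is convex in $u$. In Steps 1–5 we assume that $R$ is smooth and strongly convex. We write $u_\Phi$ for the minimizer and use $u$ as a variable.

On the open set $U=\{u:\langle\nabla R(u),u\rangle<0\}$, define

$$h=\sqrt{-\langle\nabla R(u),u\rangle},\qquad N=-\frac{\nabla R(u)}h,\qquad \hat u=\frac u{\|u\|},\qquad Z(u)=\kappa\hat u-N.$$

Also put $H=\nabla^2R(u)$ and $P=I-\hat u\hat u^\top$, and note that $\langle N,u\rangle=h$.

At the minimizer, $\nabla R(u_\Phi)=-\Phi^\top\Phi u_\Phi$. Hence $\mathcal E=\{u_\Phi\in U\}$. On this event $h=\|\Phi u_\Phi\|$, and $Z(u_\Phi)$ is the vector in the theorem.

*Step 1: the gradient at a fixed point.* Fix $u\ne0$. Express the rows of $\Phi$ in an orthonormal basis of $\mathbb R^m$ whose first vector is parallel to $\Phi\hat u$. Since $\Phi P$ is independent of $\Phi\hat u$,

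$$\Phi^\top\Phi=VV^\top+\sum_{i=1}^kg_ig_i^\top,\qquad V=\chi\hat u+g_0,$$

where $\chi\sim\chi_m$ and $g_0,\dots,g_k\sim\mathcal N(0,P)$ are independent. Let $\mu_k$ be the $k$th absolute moment of a standard normal. Then $V$ has density $2\mu_k^{-1}\langle V,\hat u\rangle_+^k\varphi(V)$.

We have $\Phi^\top\Phi u=\langle V,u\rangle V$. The map $V\mapsto\langle V,u\rangle V$ is a diffeomorphism of the half-space $\{\langle\cdot,u\rangle>0\}$, with Jacobian $2\langle V,u\rangle^d$. For $u\in U$, it sends $N$ to $-\nabla R(u)$. So the density of $\Phi^\top\Phi u$ at $-\nabla R(u)$ is

$$\mu_k^{-1}(h/\|u\|)^k\,h^{-d}\varphi(N).$$

*Step 2: the density of the minimizer.* The map $J_\Phi(u)=\nabla R(u)+\Phi^\top\Phi u$ is a diffeomorphism of $\mathbb R^d$ that vanishes at $u_\Phi$. Let $b_\delta$ be the uniform density on the centered ball of radius $\delta$. Let $\psi\ge0$ be continuous with compact support in $U$. Changing variables gives

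$$\psi(u_\Phi)=\lim_{\delta\to0}\int\psi(u)\,b_\delta(J_\Phi(u))\det(H+\Phi^\top\Phi)\,du.$$

Take expectations, apply Fatou's lemma and Tonelli's theorem, and condition on $y=\Phi^\top\Phi u$. By Step 1, the density of $y$ and the conditional mean of the determinant are jointly continuous on $\{(u,y):\langle y,u\rangle>0\}$. The inner expectation therefore converges uniformly on the support of $\psi$. It follows that the law of $u_\Phi$ on $U$ has density at most

$$q(u)=\mu_k^{-1}(h/\|u\|)^k\,h^{-d}\varphi(N)\ \mathbb E\det\Big(H+NN^\top+\sum_{i=1}^kg_ig_i^\top\Big).$$

*Step 3: completing the square.* Apply Lemma B.1 with $B=H+NN^\top$ and $s=\kappa h/\|u\|$. For this choice, $\varphi(Z(u))=\varphi(N)e^{s-k/2}$. With $M=H/h+(\kappa/\|u\|)P\succ0$, we obtain

$$q(u)\le\frac{k!}{\mu_k}\Big(\frac ek\Big)^{k/2}\varphi(Z(u))\det\Big(M+\frac{NN^\top}h\Big). \tag{5}$$

*Step 4: the determinant is a Jacobian.* Differentiating $h^2=-\langle\nabla R(u),u\rangle$ gives $2h\nabla h=hN-Hu$. Since $Pu=0$, we have $Mu=Hu/h$, so $\nabla h=(N-Mu)/2$. The derivative of $Z(u)=\kappa\hat u+\nabla R(u)/h$ is thus

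$$Z'(u)=M+\frac{N(N-Mu)^\top}{2h}.$$

By the rank-one determinant formula and $\langle N,u\rangle=h$,

$$\det Z'(u)=\det M\,\Big(1+\frac{N^\top M^{-1}N-h}{2h}\Big)=\frac12\det\Big(M+\frac{NN^\top}h\Big).$$

The duplication formula gives $k!/\mu_k=2^{k/2}\Gamma(k/2+1)$. So (5) reads $q(u)\le\Lambda\,\varphi(Z(u))\det Z'(u)$, where by Stirling's bound

$$\Lambda=2\,\Gamma(k/2+1)(2e/k)^{k/2}\le2\sqrt{\pi k}\,e^{1/(6k)}\le4\sqrt m.$$

*Step 5: injectivity.* Suppose $u\in U$ and $Z(u)=z$. Then $\kappa\|u\|-\langle z,u\rangle=h>0$, so

$$\nabla Q_z(u)=\nabla R(u)+h(\kappa\hat u-z)=\nabla R(u)+hN=0.$$

Since $Q_z$ is strongly convex, $z$ determines $u$. Changing variables now gives

$$\Pr[\mathcal E,\ Z\in A]\le\Lambda\int_{U\cap Z^{-1}(A)}\varphi(Z(u))\det Z'(u)\,du\le\Lambda\gamma_d(A).$$

*Step 6: general $R$.* For open $A$ and fixed $\Phi$, the condition "$\Phi u\ne0$ and $Z\in A$" is open in $u$. By Fatou's lemma, (3) for open sets therefore survives any approximation of $R$ under which the minimizers converge. Outer regularity then gives (3) for Borel sets.

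We approximate three times. First fix $\epsilon>0$, and consider penalties $R+\epsilon\|\cdot\|^2$.

- A finite convex $R$ is a locally uniform limit of its smooth convex mollifications.
- A proper closed convex $R$ is the increasing limit of its Moreau envelopes, which are finite and convex.

In both cases the minimizers converge, because of the fixed strongly convex term. Finally, let $\epsilon\downarrow0$. The minimizers then converge to the least-norm minimizer whenever a minimizer exists. This proves (3).

*Step 7: the remaining claims.* On $\mathcal E$ we have $\kappa\|u\|-\langle Z,u\rangle=\|\Phi u\|>0$. So the second term of $Q_Z$ has gradient $\Phi^\top\Phi u$ at $u$, and the optimality conditions of the two problems coincide.

For strongly convex $R$, the equality $\Phi u=0$ forces $u$ to be the unique minimizer $u_R$ of $R$. If $u_R\ne0$, this has probability zero, and we apply (3) to the set $\{z:u_z\in A\}$. If $u_R=0$, both problems always have solution $0$. ∎

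**Remark B.2 (Sharpness).** Let $d=m\ge3$ and $R=\iota_{\{u_m=1\}}$. The first $k$ coordinates of $u$ are ordinary least-squares coefficients. Their squared norm is a ratio $\chi_k^2/\chi_2^2$ of independent variables. The first $k$ coordinates of $\Phi^\top\Phi u$ vanish, so $k^{-1}\sum_{i\le k}Z_i^2\sim\mathrm{Beta}(k/2,1)$. The event $k-2\le\sum_{i\le k}Z_i^2\le k$ thus has probability at least $1-1/e$, while its Gaussian measure is $O(k^{-1/2})$.

### B.2 THE LAW OF THE LIFT

Write $u=x^+-x$. Projection onto $\Phi\mathcal C$ gives $\|\Phi(x^+-v)\|\le\|\Phi(x-v)\|$ for $v\in\mathcal C$. For compact $\mathcal C$, Theorem A.1 then shows that every lift satisfies

$$(\mathbb E\|x^+-v\|^2)^{1/2}\le\|x-v\|+c\omega/\sqrt m. \tag{6}$$

Taking $v=\Pi_{\mathcal C}(x)$ gives

$$(\mathbb E\|u\|^2)^{1/2}\le2\rho+c\omega/\sqrt m. \tag{7}$$

**Proof of Theorem 2.2, part 1.** The maximizer of $\langle r,\cdot\rangle$ over $\mathcal S$ is almost surely unique, since a support function is differentiable almost everywhere. Draw $\chi\sim\chi_{m+1}$ and a Haar orthogonal matrix $O$, independently of each other and of $(\Phi,r)$. Set

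$$\Psi=O\begin{pmatrix}\Phi&0\\ r^\top&-\chi\end{pmatrix}\in\mathbb R^{(m+1)\times(d+1)}.$$

The last column is standard Gaussian. The other columns are standard Gaussian conditionally on $(O,\chi)$. So $\Psi$ has independent $\mathcal N(0,1)$ entries.

For $\lambda>0$, apply Theorem 2.1 to $\Psi$ and $R(u,a)=\iota_{\mathcal C}(x+u)-\lambda a$. The objective is

$$\iota_{\mathcal C}(x+u)+\tfrac12\|\Phi u\|^2+\tfrac12(\langle r,u\rangle-\chi a)^2-\lambda a.$$

Its minimizer $(u_\lambda,a_\lambda)$ has $a_\lambda=\langle r,u_\lambda\rangle/\chi+\lambda/\chi^2$. In particular $\Psi(u_\lambda,a_\lambda)\ne0$, so $\mathcal E$ has probability one.

After eliminating $a$, the vector $u_\lambda$ minimizes $\frac12\|\Phi\cdot\|^2-(\lambda/\chi)\langle r,\cdot\rangle$ over $\mathcal C-x$. Comparing with $u$ gives $\langle r,u_\lambda\rangle\ge\langle r,u\rangle$, and every limit point as $\lambda\downarrow0$ lies in $\mathcal S-x$. Hence $u_\lambda\to u$ almost surely.

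Let $Z_\lambda$ be the first $d$ coordinates of the vector supplied by Theorem 2.1. It is $4\sqrt{m+1}$-dominated. Put $\sigma_\lambda=\|(u_\lambda,a_\lambda)\|/\sqrt m$. By optimality, $Z_\lambda-u_\lambda/\sigma_\lambda$ lies in the outer normal cone of $\mathcal C$ at $x+u_\lambda$. Therefore

$$x+u_\lambda=\Pi_{\mathcal C}(x+\sigma_\lambda Z_\lambda).$$

Fact A.4 gives the same identity in the limit, with

$$\sigma^2=\big(\|u\|^2+\langle r,u\rangle^2/\chi^2\big)/m.$$

Here $\chi$ is independent of $(r,u)$, and $\mathbb E\chi^{-2}=1/(m-1)$. Let $f(z)=\sup_{w,w'\in\mathcal C}\langle z,w-w'\rangle$, which is $D$-Lipschitz with Gaussian mean $2\omega$. Then $|\langle r,u\rangle|\le f(r)+|\langle r,\Pi_{\mathcal C}(x)-x\rangle|$, so $\mathbb E\langle r,u\rangle^2\le c(\omega^2+\rho^2)$. Together with (7), this gives the bound on $\mathbb E\sigma^2$. ∎

**Proof of Theorem 2.2, part 2.** We first check that $x^+$ is almost surely unique. By linear programming duality, there is one vector $\zeta$ such that all $\ell_1$-minimizers are supported on $\{i:|(\Phi^\top\zeta)_i|=1\}$. Almost surely every set of this form has at most $m$ elements, and any $m$ or fewer columns of $\Phi$ are independent. Uniqueness follows.

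The case $x=0$ is trivial, so let $x\ne0$. Apply Theorem 2.1 to

$$R(u)=\iota_{\mathcal C}(x+u)+\lambda\|x+u\|_1.$$

If $\Phi u_\lambda=0$, then $u_\lambda$ minimizes $R$, so $u_\lambda=-x$ and $\Phi x=0$. Thus $\mathcal E$ has probability one. As in part 1, $\|x+u_\lambda\|_1\le\|x^+\|_1$, and $u_\lambda\to u$ as $\lambda\downarrow0$.

Every element of $\partial R(u_\lambda)$ is a nonnegative multiple of a subgradient of $\|\cdot\|_1$ at $x+u_\lambda$. With $\sigma_\lambda=\|u_\lambda\|/\sqrt{m-1}$, optimality therefore gives

$$x+u_\lambda=\mathrm{soft}(x+\sigma_\lambda Z_\lambda,\tau_\lambda)\quad\text{for some }\tau_\lambda\ge0.$$

The relation "$w=\mathrm{soft}(y,\tau)$ for some $\tau\ge0$" is closed in $(w,y)$, because we may take $\tau\le\|y\|_\infty$. Fact A.4 yields the representation.

For (4), suppose $\Phi u=0$ and $u\ne0$. Let $I$ index the $m-1$ largest coordinates of $x$ in absolute value, or all coordinates if $d<m$. Suppose that $\tau>|x|_{(m)}+\sigma\|Z\|_\infty$. Then $x^+$ is supported on $I$, so $u$ lies in the fixed subspace $\mathbb R^I+\mathbb Rx$. This subspace has dimension at most $m$, so $\Phi$ is almost surely injective on it, a contradiction. Hence $\tau\le|x|_{(m)}+\sigma\|Z\|_\infty$. Since $\|u\|_\infty\le\tau+\sigma\|Z\|_\infty$, we obtain (4). ∎

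### B.3 CONVERGENCE ANALYSIS

**Proof of Lemma 2.3.** For part 1, let $a=(\mathbb E\|x^+-v\|^2)^{1/2}\le D$ and $b=\|x-v\|$. If $a>b$, then $a^2-b^2\le2D(a-b)$, and (6) applies.

For the other parts, we use the identity

$$\|x^+-v\|^2-\|x-v\|^2=2\langle u,x^+-v\rangle-\|u\|^2. \tag{8}$$

If $x^+=\Pi_{\mathcal C}(x+\sigma Z)$, then $\langle u,x^+-v\rangle\le\sigma\langle Z,x^+-v\rangle$. In that case (8) is at most $2\sigma f(Z)$, with $f$ as in Appendix B.2.

For part 2, Cauchy–Schwarz, Theorem 2.2 and Fact A.3 give

$$\mathbb E[2\sigma f(Z)]\le c\Big(\rho+\frac{\omega}{\sqrt m}\Big)\frac{\omega+D\sqrt{\log m}}{\sqrt m}\le\rho^2+\frac{c'(\omega^2+D^2\log m)}m.$$

For part 3, there are two cases.

- If $\Phi u\ne0$, then $\|x^+\|_1=1$, since an interior least-squares solution would have $\Phi^\top\Phi u=0$. A soft-thresholded vector of unit $\ell_1$-norm is the projection onto the ball. So (8) is at most $4\sigma\|Z\|_\infty$.
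- If $\Phi u=0$, then (8) is at most $4\|u\|_\infty$, which we bound by (4).

In both cases, (8) is at most $4|x|_{(m)}+8\sigma\|Z\|_\infty$. The $m$ largest absolute coordinates of $x$ sum to at most $1+\sqrt m\rho$, so $|x|_{(m)}\le1/m+\rho/\sqrt m$. Also, $\omega^2$ and $\mathbb E\|Z\|_\infty^2$ are both at most $c\log(dm)$. Cauchy–Schwarz and (7) finish the proof as in part 2. ∎

**Proof of Theorem 2.4.** In each setting, $\varepsilon_{m_t}\le D^2/t=\eta_t^2G^2$. Moreover, $\mathrm{dist}(w_t-\eta_t\hat g_t,\mathcal C)\le\eta_t\|\hat g_t\|$. Apply Lemma 2.3 conditionally on the past and on $\hat g_t$. For any $v\in\mathcal C$ determined before round $t$, convexity gives

$$\mathbb E[F(w_t)-F(v)]\le\frac{\mathbb E\|w_t-v\|^2-\mathbb E\|w_{t+1}-v\|^2}{2\eta_t}+\frac32\eta_tG^2. \tag{9}$$

Let $a_t=\mathbb E[F(w_t)-F^\star]$ and $b=3.5DG/\sqrt T$. Summing (9) with $v$ a minimizer gives $\frac1T\sum_{t\le T}a_t\le b$.

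For the last iterate, we follow Shamir and Zhang [2013]. Let $S_j$ be the mean of $a_{T-j},\dots,a_T$. Summing (9) over these indices with $v=w_{T-j}$ gives

$$(j+1)(S_j-a_{T-j})\le3.5DG\big(\sqrt T-\sqrt{T-j-1}\big)\le(j+1)b.$$

Hence $jS_{j-1}=(j+1)S_j-a_{T-j}\le jS_j+b$. It follows that

$$a_T=S_0\le S_{T-1}+b\sum_{j=1}^{T-1}\frac1j\le b(2+\log T).\qquad∎$$

### B.4 LOWER BOUNDS

**Proof of Theorem 2.5, part 1.** Write $w_t=(a_t,z_t)$. The gauge of $(a,z)$ is $\max\{|a|,\sqrt n\|z\|\}$. Take

$$F(a,z)=-\epsilon a,\qquad \epsilon=\min\{1,\sqrt{T/m}/(40K)\}.$$

Then $x=(b,z_t)$ with $b=a_t+\eta_t\epsilon$.

The gauge of $w_{t+1}$ is at most $1$. It is also at most the gauge of any $w\in\mathbb R^{n+1}$ with $\Phi_tw=\Phi_tx$. Indeed, if such a $w$ lies in $\mathcal C$, then it belongs to the fiber.

Write $\Phi_t=(\phi,\Psi)$, where $\phi$ is the first column. With probability $1-o(1)$ as $n\to\infty$, the least singular value of $\Psi$ is at least $\sqrt n/2$. On that event, for any $s\in[0,1]$, the point

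$$w=\big((1-s)b,\ \Psi^\dagger(sb\phi+\Psi z_t)\big)$$

has the same sketch as $x$. Its gauge is at most $\max\{(1-s)|b|,\ 2s|b|\|\phi\|+2\|\Psi z_t\|\}$.

Take $s=1/(8\sqrt m)$ if $\|\phi\|\le2\sqrt m$, which has probability at least $3/4$. Otherwise take $s=0$. In both cases the gauge is at most $(1-s)|b|+2\|\Psi z_t\|$. Since $\mathbb E\|\Psi z_t\|\le\sqrt{m/n}$,

$$\mathbb E|a_{t+1}|\le(1-\alpha)\big(\mathbb E|a_t|+\eta_t\epsilon\big)+o(1),\qquad \alpha=\frac3{32\sqrt m}.$$

Iterate from $t_0=\lceil T/2\rceil$, using $|a_{t_0}|\le1$ and $\eta_t\le K\sqrt{2/T}$. For $t\in[3T/4,T]$ we have $t-t_0\ge0.24T\ge24\sqrt m$. Therefore

$$\mathbb E|a_t|\le e^{-2.25}+\frac{K\epsilon\sqrt{2/T}}\alpha+o(1)\le0.11+0.38+o(1).$$

This is at most $1/2$ for large $n$. Since $F(w_t)-F^\star=\epsilon(1-a_t)$, the claim follows. ∎

**Proof of Theorem 2.5, part 2.** We use the channel-capacity argument of Price and Woodruff [2011]. Let $k=\lfloor T/(64K)^2\rfloor$. There are at least $(d/4k)^{k/2}$ subsets of $[d]$ of size $k$ whose pairwise intersections have size less than $k/2$ [Foucart and Rauhut, 2013, Lemma 10.12]. Dividing their indicator vectors by $k$ gives a set $\mathcal V\subset\mathcal C$. Its elements have norm $k^{-1/2}$ and are $k^{-1/2}$-separated.

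Draw $v$ uniformly from $\mathcal V$, and let $F(w)=\frac12\|w-v\|$. The oracle uses $\hat g_t=g_t+\xi_t$, where $g_t$ is a subgradient and $\xi_t\sim\mathcal N(0,I/(4d))$. By the assumed guarantee, some fixed $t<T$ satisfies

$$\mathbb E\big[\|w_t-v\|+\|w_{t+1}-v\|\big]\le\frac{8K}{\sqrt T}\le\frac1{8\sqrt k}.$$

So with probability at least $3/4$, both distances are less than $1/(2\sqrt k)$. On this event, $w_{t+1}$ identifies $v$. Also, $y=w_t-\eta_tg_t$ has norm at most $L=1.5k^{-1/2}+\eta_t/2$.

Put $\tilde y=y\,\mathbf 1\{\|y\|\le L\}$. Because the lift is memoryless, $v$ can be decoded with probability at least $3/4$ from $\Phi_t$ and $\Phi_t(\tilde y-\eta_t\xi_t)$.

Given $\Phi_t$, this observation is equivalent to the projection of $\tilde y-\eta_t\xi_t$ onto the row space. That space is uniformly random, of dimension $m'\le m$. The noise variance per coordinate is $\eta_t^2/(4d)$, and the mean signal energy is at most $m'L^2/d$. The Gaussian capacity bound and Jensen's inequality bound the mutual information by

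$$\frac{m'}2\log\Big(1+\frac{4L^2}{\eta_t^2}\Big)\le cm\log 2K.$$

Fano's inequality gives $\frac38k\log(d/4k)-\log2\le cm\log2K$. Since $d/4k\ge1024\,d/T$ and $k\ge T/(2(64K)^2)$, the result follows. ∎

## C MISSING DETAILS FROM SECTION 3

**Proof of Theorem 3.1.** Apply part 2 of Theorem 2.2 with $\mathcal C=\mathbb R^d$. Then $\Phi x^+=\Phi x$ always, so (4) holds. Domination gives $\Pr[\|Z\|_\infty>s]\le8d\sqrt m\,e^{-s^2/2}$, which proves the first claim.

For the second claim, take $\delta=1/d$ and bound $\|\hat x-x\|$ by Theorem A.2. Finally, use $|x|_{(m)}\le\mathrm{tail}_k(x)/\sqrt{m-k}$ and $m\ge2k$. ∎

**Proof of Corollary 3.2.** Apply Theorem 2.1 to the Gaussian matrix $\Psi=(\Phi,-\xi)$ and the penalty $R(u,a)=p(x+u)+\iota_{\{s\}}(a)$. The minimizer is $(\hat x-x,s)$, and its image under $\Psi$ is $\Phi\hat x-y\ne0$. The first $d$ coordinates of the dominated vector are

$$Z=\frac{\hat x-x}\sigma+\frac{\Phi^\top(y-\Phi\hat x)}{\|y-\Phi\hat x\|}.$$

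This is the stated identity, and the tail bound is Fact A.3. ∎
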